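# Lower complexity bounds for nonconvex quadratic objective with bound constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The composite gradient method finds an $\epsilon$-stationary point of a nonconvex problem in $O(L\Delta/\epsilon^2)$ iterations, where $L$ is the Lipschitz constant of the gradient and $\Delta$ is the initial gap. We prove that in high dimension this order cannot be improved, even if the smooth term is quadratic and the other term is the indicator of a cube known in advance. The bound holds for all randomized methods that use values, gradients and Hessian-vector products. It counts rounds of $q$ parallel calls and needs dimension $O(q(L\Delta/\epsilon^2)^2)$. For Hessians with spectrum in $[-\sigma,L]$, where $0<\sigma\le L$ and $\sigma\Delta/\epsilon^2$ exceeds an absolute constant, we prove the lower bound $\Omega(\sqrt{L\sigma}\,\Delta/\epsilon^2)$, in polynomial dimension and with bounds on a part of the variables. It matches the known upper bound up to an additive term $O(\sqrt{L/\sigma}\ln(L/\sigma))$.

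**Keywords:** composite objective, nonconvex quadratic programming, lower complexity bounds, randomized methods, parallel methods.

## 1 Introduction

**Motivation.** Nesterov [10] studied objectives $\phi=f+\Psi$, where $f$ is smooth and available through an oracle, while $\Psi$ is convex, simple and completely known. His message is that such a term $\Psi$ does not spoil the efficiency estimates of $f$, whether or not $f$ is convex. For nonconvex $f$, Theorem 3 in [10] gives an $\epsilon$-stationary point after $O(L\Delta/\epsilon^2)$ iterations. The last section of that paper points out that the general model makes no use of $f$ being quadratic.

We ask how much of the nonconvex estimate can be saved for quadratic $f$. Consider three choices of $\Psi$.

**1. No constraints.** A quadratic function that is bounded below is convex. Chebyshev polynomials then give an $\epsilon$-stationary point in $O(\sqrt{L\Delta}/\epsilon)$ matrix-vector products.

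**2. Euclidean ball of diameter $D$ in $R^n$.** Now $f$ can be nonconvex. Still, a randomized Krylov method needs only $O(\frac{LD}{\epsilon}\ln n)$ products. This follows from Corollary 2 in [2] and inequality (2.2) below.

**3. Cube of diameter $D$.** We show that in high dimension every randomized method needs $\Omega((LD/\epsilon)^2)$ products. In terms of the gap, the bound is $\Omega(L\Delta/\epsilon^2)$.

Thus simple bounds on the variables make quadratic functions as hard, in order of complexity, as arbitrary functions with Lipschitz continuous gradient. We also treat Hessians with spectrum in $[-\sigma,L]$. If some variables may be free and $\sigma\Delta/\epsilon^2$ is large, the complexity in high dimension is of the order $\sqrt{L\sigma}\Delta/\epsilon^2$. It is attained by the accelerated scheme of [10] inside a proximal loop, as in [8].

For general smooth functions without constraints, the exponent 2 is optimal [4]. Lipschitz continuity of the second and third derivatives reduces it to $7/4$ and $5/3$ [3]; for lower bounds see [4, 14]. The closest work is the recent preprint [15]. It proves that constraints restore the exponent 2 despite higher-order smoothness, even with unrestricted oracle access to the constraints. The conclusion that constraints obstruct acceleration is therefore due to [15], which we know only from an excerpt. To our knowledge, what is new here is a bound for *quadratic* functions on a *fixed cube* against *randomized and parallel* methods, together with the sharp dependence on $\sigma$.

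High-accuracy stationarity for quadratic programs on a cube is CLS-complete [7]. Our bounds are unconditional and concern moderate accuracy. The faster rates for bound constraints in [13] use different optimality conditions.

The usual tools against randomized methods do not apply to our class. A random rotation does not preserve the cube, and a quadratic function has no flat pieces in which to hide a direction. Moreover, in any countable family of quadratic functions, one call at a random point identifies the instance. We therefore hide a chain of sparse vectors in Gaussian noise. The noise dominates the signal in the spectral norm, so the vectors are hard to find. On sparse vectors the signal dominates, so every stationary point reveals them.

Several ingredients have predecessors. Chains of spiked matrices with a known end appear in spatial coupling [1]. Query bounds for one spiked matrix were proved in [12], and first-order methods were compared with a Gaussian channel in [5]. Convex chains were inserted between nonconvex links in [9]; see also [4, 14]. Our treatment of random rotations follows [6, 11].

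**Contents.** Section 2 defines the hard functions and describes their stationary points. In Section 3 we prove that information moves along the chain at bounded speed. Section 4 contains the lower bound for the cube. In Section 5 we slow the chain down (Section 5.1), derive the bound for small negative curvature (Section 5.2), and check that it is attained (Section 5.3).

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\mathbf 1$ for the vector of ones and $P_V$ for the orthogonal projector onto a subspace $V$. The symbols $c,C,c_i,C_i$ denote positive absolute constants. We use Hoeffding's inequality and standard Gaussian tail bounds without further reference.

## 2 Chain of hidden supports

Let $f$ be a quadratic function on $R^n$, and let $\Psi$ be the indicator of a closed convex set $Q\ni0$. For this case, Definition 1 of [10] reads as follows.

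**Definition 1** *A point $x\in Q$ is $\epsilon$-stationary if*

$$\langle\nabla f(x),u-x\rangle\ \ge\ -\epsilon\|u-x\|\qquad\forall u\in Q.\tag{2.1}$$

Suppose that $\|\nabla^2f\|\le L$. By (2.12) and (2.15) in [10], a projected gradient step with step size $1/L$ from $x\in Q$ gives a point $x^+$ that is $\epsilon$-stationary with

$$\epsilon^2=8L\,(f(x)-f(x^+)).\tag{2.2}$$

Hence $\lceil8L\Delta/\epsilon^2\rceil$ steps suffice when $f(0)-\inf_Qf\le\Delta$.

A *method of width $q$* knows $Q$ and all parameters of the problem class, and works in rounds. In each round it chooses $q$ points of $R^n$, feasible or not, and receives the values and gradients of $f$ at them. At the end it returns a point. Its choices are arbitrary measurable functions of the earlier answers and of a random seed. Since $\nabla^2f\cdot v=\nabla f(v)-\nabla f(0)$, the model includes Hessian-vector products.

We first fix the constants. The function $\omega(s)=7\sqrt{s\ln(e/s)}$ increases on $(0,1]$ from $0$ to $7$. Define $s_0$ by $\omega(s_0)=\frac1{128}$, and put $\Gamma=14/s_0$. Considering the cases $s\le s_0$ and $s\ge s_0$, we get

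$$2s\,\omega(s)\ \le\ \tfrac{s}{64}+\Gamma s^2,\qquad 0<s\le1.\tag{2.3}$$

Next, fix $\rho>0$ so small that, with $\bar s=192\rho$,

$$\bar s\le\tfrac18,\qquad \tfrac1{32}+\Gamma\bar s-\tfrac14(1-\rho)\left(\tfrac12-\bar s\right)\le-\tfrac1{16},\qquad 16\,(\rho+384\,\omega(\bar s))\le\tfrac18.\tag{2.4}$$

Both $\Gamma$ and $\rho$ are absolute constants.

The variable $x=(x_1,\dots,x_T)$ consists of $T$ *blocks* $x_j\in R^d$. Take independent random vectors $\chi_1,\dots,\chi_T\in\{0,1\}^d$, whose entries are independent and equal to one with probability $\rho$. Independently, take $d\times d$ matrices $W_1,\dots,W_{T-1}$ with independent $N(0,1/d)$ entries. Put

$$\xi_j=\chi_j-\rho\mathbf 1,\qquad M_j=\tfrac1{4\rho d}\,\xi_{j+1}\xi_j^\top+W_j.$$

We call $M_j$ the $j$th *link*. On the cube $[0,1]^{dT}$, our objective is

$$\begin{aligned}f_0(x)&=f_{\rm loc}(x)-\sum_{j=1}^{T-1}\langle M_jx_j,x_{j+1}\rangle,\\ f_{\rm loc}(x)&=\sum_{j=1}^T\left[\tfrac1{32}\langle\mathbf 1,x_j\rangle+\tfrac{\Gamma}{2d}\langle\mathbf 1,x_j\rangle^2\right]-\tfrac14\langle\xi_1,x_1\rangle.\end{aligned}\tag{2.5}$$

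Call the sample $(\chi,W)$ *regular* if the following conditions hold for all $j$.

- (a) $\frac34\rho d\le\|\chi_j\|_1\le2\rho d$.
- (b) $\|M_j\|\le4$.
- (c) $|\langle W_ju,v\rangle|\le d\,s\,\omega(s)$ whenever $s\in[\rho,1]$, $u,v\in[0,1]^d$, and $\|u\|_1,\|v\|_1\le sd$.

**Lemma 1** *If $d\ge C_1T$, then the sample is regular with probability at least $\frac12$.*

**Proof:**
Fix $j$. Condition (a) fails with probability at most $2e^{-\rho^2d/8}$. When it holds, $\|\xi_j\|^2\le3\rho d$. Thus (b) follows from (a) and $\|W_j\|\le3$. The last inequality fails with probability at most $e^{-d/2}$.

Take an integer $p\in[\rho d,d]$. The polytope $\{u\in[0,1]^d:\|u\|_1\le p\}$ has at most $(ed/p)^p$ vertices, each of them a $0/1$ vector. For two vertices $u,v$, the variable $\langle W_ju,v\rangle$ is centered Gaussian with variance at most $p^2/d$. By the union bound, the inequality

$$|\langle W_ju,v\rangle|\ \le\ p\sqrt{6\,(p/d)\ln(ed/p)}$$

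holds for all pairs of vertices, except with probability $2(ed/p)^{-p}\le2e^{-\rho d}$. By bilinearity it extends to the polytope. We may assume $\rho d\ge1$, and then the choice $p=\lceil sd\rceil\le2sd$ gives (c). Summing the probabilities over $p$ and $j$ proves the lemma for large $C_1$. □

Denote by $\nabla_j$ the gradient in $x_j$. The next lemma shows that every approximately stationary point is correlated with the last hidden vector.

**Lemma 2** *Let the sample be regular, and let $x\in[0,1]^{dT}$ satisfy*

$$\langle\nabla_jf_0(x),u-x_j\rangle\ \ge\ -\rho^2d\qquad\forall u\in[0,1]^d,\quad j=1,\dots,T.\tag{2.6}$$

*Then*

$$\langle\xi_T,x_T\rangle\ >\ \rho\sqrt d\,\|x_T\|.\tag{2.7}$$

**Proof:**
Put $s_j=\|x_j\|_1/d$ and

$$o_j=\frac{\langle\xi_j,x_j\rangle}{\rho d}=\frac{\langle\chi_j,x_j\rangle}{\rho d}-s_j\ \in\ [-s_j,2].$$

Set also $o_0=1$ and $o_{T+1}=0$. Omitting the terms with $W_0$ and $W_T$, we have

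$$\nabla_jf_0(x)=\left(\tfrac1{32}+\Gamma s_j\right)\mathbf 1-\tfrac14(o_{j-1}+o_{j+1})\,\xi_j-W_{j-1}x_{j-1}-W_j^\top x_{j+1}.$$

We first show that all $s_j\le\bar s$. Let $s=s_j$ be the largest of these numbers. We may assume $s\ge\rho$. Taking $u=0$ in (2.6) and using (c), we get

$$\tfrac s{32}+\Gamma s^2\ \le\ \rho^2+\tfrac\rho4\,o_j(o_{j-1}+o_{j+1})+2s\,\omega(s)\ \overset{(2.3)}{\le}\ 3\rho+\tfrac s{64}+\Gamma s^2.$$

Hence $s\le192\rho=\bar s$.

Now we prove by induction that $o_j\ge\frac12$ for $0\le j\le T$. Assume $o_{j-1}\ge\frac12$. Let $\delta$ coincide with $\mathbf 1-x_j$ on the support of $\chi_j$ and vanish elsewhere. Then $\|\delta\|_1\le2\rho d\le\bar sd$ and $\langle\xi_j,\delta\rangle=(1-\rho)\|\delta\|_1$. Take $u=x_j+\delta$ in (2.6). Since $o_{j+1}\ge-\bar s$, conditions (c) and (2.4) give

$$-\rho^2d\ \le\ -\tfrac1{16}\|\delta\|_1+2d\,\bar s\,\omega(\bar s).$$

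By the last inequality in (2.4), $\|\delta\|_1\le\rho d/8$. Therefore

$$o_j=\frac{\|\chi_j\|_1-\|\delta\|_1}{\rho d}-s_j\ \ge\ \tfrac34-\tfrac18-\tfrac18=\tfrac12.$$

In particular, $\langle\xi_T,x_T\rangle\ge\rho d/2$. Since $\|x_T\|^2\le\|x_T\|_1\le d/8$, we obtain (2.7). □

## 3 Speed of information

We now show that a vector satisfying (2.7) cannot be found quickly. A product with a link informs us about a hidden vector in one of two ways. It gives either a weak noisy copy of the whole vector or one noisy linear measurement of it. The following experiment allows both.

Let $\xi=\chi-\rho\mathbf 1$ be distributed as $\xi_j$, and let $B$ be an independent standard Brownian motion in $R^d$. An *observer* has an independent random seed and sees the path

$$Y(t)=t\,\xi+B(t),\qquad0\le t\le\tfrac18.$$

It then makes at most $p$ measurements $\zeta_i=\langle r_i,\xi\rangle+\gamma_i$, with independent $N(0,1)$ errors $\gamma_i$. The vectors $r_i$ are chosen adaptively and must always satisfy

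$$\sum_ir_ir_i^\top\ \preceq\ \rho^{-2}I.\tag{3.1}$$

Finally, it returns a subspace $V\subseteq R^d$ of dimension at most $p$.

**Lemma 3** *There exists $c_2\in(0,1)$ such that, for $1\le p\le c_2d$, every observer satisfies*

$$\Pr\left(\|P_V\xi\|>\rho\sqrt d\right)\ \le\ 3e^{-c_2d}.$$

**Proof:**
Fix the seed, and put $\bar\xi=\mathbb E[\xi\,|\,Y]$. We estimate $\bar\xi$ and $P_V(\xi-\bar\xi)$ separately.

Consider one coordinate. Let $\Lambda$ be the likelihood ratio of its path for $\chi^{(i)}=1$ against $\chi^{(i)}=0$, and let $\mathbb E_0$ be the expectation under the second hypothesis. The two drifts differ by one, so $\mathbb E_0(\Lambda-1)^2=e^{1/8}-1<\frac17$. By the Bayes formula,

$$\bar\xi^{(i)}=\frac{\rho(1-\rho)(\Lambda-1)}{1-\rho+\rho\Lambda},\qquad \mathbb E\,(\bar\xi^{(i)})^2=\mathbb E_0\frac{\rho^2(1-\rho)^2(\Lambda-1)^2}{1-\rho+\rho\Lambda}\le\frac{\rho^2}7.$$

The coordinates of $\bar\xi$ are independent and lie in $[-1,1]$. Hence

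$$\Pr\left(\|\bar\xi\|>\tfrac12\rho\sqrt d\right)\ \le\ e^{-\rho^4d/50}.\tag{3.2}$$

Given $Y$, the coordinates of $\xi-\bar\xi$ are independent and centered, and each lies in an interval of length one. The unit sphere of a fixed subspace $U$ of dimension at most $p$ has a $\frac12$-net of at most $5^p$ points. Hoeffding's inequality on this net gives

$$\Pr\left(\|P_U(\xi-\bar\xi)\|>\tfrac12\rho\sqrt d\ \Big|\ Y\right)\ \le\ 5^pe^{-\rho^2d/8}.\tag{3.3}$$

It remains to account for the dependence of $V$ on the measurements. Adding zero vectors $r_i$, assume that there are exactly $p$ of them. By (3.1) and $\|\xi\|\le\sqrt d$, we have $\|\zeta\|\le\sqrt d/\rho+\|\gamma\|$. Since $p\le d$, it follows that $\|\zeta\|\le R\overset{\rm def}=2\sqrt d/\rho$, except with probability $e^{-d}$.

Given $Y$ and $\xi$, the density of $\zeta$ is a product of $p$ shifted standard normal densities. So it is at most $(2\pi)^{-p/2}$. Given $Y$, the subspace $V$ is a function of $\zeta$. Integrate (3.3) over the ball of radius $R$ in $R^p$, whose volume is at most $(2\pi eR^2/p)^{p/2}$. We obtain

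$$\Pr\left(\|\zeta\|\le R,\ \|P_V(\xi-\bar\xi)\|>\tfrac12\rho\sqrt d\right)\ \le\ \left(\frac{100\,e\,d}{\rho^2p}\right)^{p/2}e^{-\rho^2d/8}.$$

If $p/d$ is below a suitable constant, the right-hand side is at most $e^{-\rho^2d/16}$. Together with (3.2) and the bound on $\|\zeta\|$, this proves the lemma. □

We apply this result to a class of schemes that is wide enough for both of our theorems.

> **Staged scheme with $E$ stages and budget $k$**
>
> **Input:** the vector $\xi_1$ and a random seed.
>
> **Stage $e=1,\dots,E$:** Using all earlier answers, choose one procedure for each link. The procedure for link $j$ adaptively multiplies vectors by $M_j$ and $M_j^\top$. During the stage, it sees no answers from other links.
>
> **Budget:** at most $k$ products with each link, over all stages.
>
> **Output:** a vector $v\in R^d$.

**Lemma 4** *If $T\ge E+3$ and $2(k+1)\le c_2d$, then every staged scheme satisfies*

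$$\Pr\left(\langle\xi_T,v\rangle>\rho\sqrt d\,\|v\|\right)\ \le\ 3Te^{-c_2d}.$$

**Proof:**
Add a stage $E+1$, consisting of the single product $M_{T-1}^\top v$. Call a product with link $j$ at stage $e$ *early* if $e<j$, and *late* otherwise. The added product is early.

The procedures of one stage do not interact, so we may execute the early ones first. Then, for each $j\ge2$, all early products with links $j-1$ and $j$ precede all late products with these links. Indeed, the only stage that can contain both kinds is $e=j-1$.

We say that a product $M_ju$ goes from block $j$ to block $j+1$, and that $M_j^\top u$ goes the opposite way. Let $V_j$ be the current span of the vectors $u$ in the early products going from block $j$. It is updated when a vector is submitted, before the answer is given. Call block $j$ *exposed* if

$$\|P_{V_j}\xi_j\|>\rho\sqrt d.$$

The event of the lemma implies that block $T$ becomes exposed. Block 1 is never exposed, since $V_1=\{0\}$. Fix $j\ge2$. It suffices to show that block $j$ is the first exposed block with probability at most $3e^{-c_2d}$.

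Consider the law of one answer, in a product going from block $a$ to block $b$. After subtracting known products and rescaling, we may assume that $u$ is a unit vector orthogonal to all vectors previously multiplied by the same matrix. Redundant products are skipped. Let $P$ project onto the orthogonal complement of all vectors previously multiplied by the transposed matrix.

The component of the answer in the kernel of $P$ is already known. Given all hidden vectors and the past, the unobserved part of the Gaussian matrix keeps its original distribution. Hence the other component is distributed as

$$\frac1{\sqrt d}\,P(\beta\,\xi_b+g),\qquad\beta=\frac{\langle\xi_a,u\rangle}{4\rho\sqrt d},\qquad g\sim N(0,I).\tag{3.4}$$

We construct an observer for $\xi=\xi_j$. It draws the vectors $\xi_i$, $i\ne j$, itself and runs the scheme. It stops, without answering, when another block becomes exposed or a late product with link $j-1$ or $j$ is submitted. It also stops at the end of the scheme. It then returns $V_j$. Until that moment, it generates (3.4) as follows.

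- *Case $a\ne j$, $b\ne j$.* All the data are known, and (3.4) is sampled directly.

- *Case $b=j$.* The number $\beta$ is known. If $\beta=0$, the answer is pure noise. Otherwise, let $[0,t]$ be the part of the path used so far. The observer takes $(Y(t+\beta^2)-Y(t))/\beta$ in place of $\beta\xi_j+g$. Since $t$ and $\beta$ are determined by the past, the strong Markov property shows that this vector has the right conditional law. The vectors $u$ coming from one neighbor $a=j\pm1$ are orthonormal and lie in $V_a$, and block $a$ is not exposed. So they contribute at most $\frac1{16}$ to $\sum\beta^2$. Thus the path on $[0,\frac18]$ is long enough.

- *Case $a=j$.* Only the component of (3.4) along $P\xi_b$ depends on $\xi_j$. It is obtained from one measurement with $r=\frac{\|P\xi_b\|}{4\rho\sqrt d}\,u$. The other components are independent noise. We have $\|r\|\le\frac1{4\rho}$, and the vectors $u$ form one orthonormal family for each of the two links. Hence (3.1) holds.

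The number of measurements and $\dim V_j$ are at most $2(k+1)$. Up to the stopping moment, the simulated run and the true run have the same joint law with the hidden vectors. If block $j$ is exposed first, this happens no later than that moment, and $V_j$ can only grow afterwards. Lemma 3 now gives the required bound. □

## 4 Optimality of the gradient method

**Theorem 1** *There exist absolute constants $c,C>0$ with the following property. Let $L,\Delta,\epsilon>0$, let $q\ge1$ be an integer, and assume that*

$$K\overset{\rm def}=L\Delta/\epsilon^2\ \ge\ C.$$

*Then there is a cube $Q=[0,h]^n$ with $n\le CqK^2$, depending only on these parameters, such that the following holds. For every method of width $q$ making at most $cK$ rounds, there is a quadratic function $f$ with*

$$\|\nabla^2f\|\le L,\qquad f(0)-\min_Qf\le\Delta,$$

*on which the method returns an $\epsilon$-stationary point with probability at most $e^{-cK}$.*

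**Proof:**
For a regular sample, condition (b) gives $\|\nabla^2f_0\|\le\Gamma+8$ and $f_0\ge-4dT$ on the unit cube. Also $f_0(0)=0$. Choose

$$\alpha=\frac L{\Gamma+8},\qquad T=\left\lfloor\frac{\alpha\rho^4\Delta}{4\epsilon^2}\right\rfloor,\qquad d=C_3qT,\qquad h=\frac\epsilon{\alpha\rho^2\sqrt d},$$

where $C_3$ is a large integer. Put $n=dT$ and $f(x)=\alpha h^2f_0(x/h)$. For a regular sample, $\|\nabla^2f\|\le L$, and the gap is at most $4\alpha h^2dT\le\Delta$. For large $C$ and small $c$, we have $T-3\ge cK$ and $n\le CqK^2$.

If $x$ is $\epsilon$-stationary for $f$, then $x/h$ is $\rho^2\sqrt d$-stationary for $f_0$. The diameter of $[0,1]^d$ is $\sqrt d$, so $x/h$ satisfies (2.6). For a regular sample, Lemma 2 then yields (2.7).

The value and gradient of $f_0$ at a point can be computed from $\xi_1$ and two products with each link. Hence a method with at most $T-3$ rounds defines a staged scheme with $E=T-3$ and $k=2qT$. Its output is the last block of the returned point. For large $C_3$, Lemmas 1 and 4 apply, and

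$$\Pr(\text{the method succeeds}\ |\ \text{the sample is regular})\ \le\ 6Te^{-c_2d}\ \le\ e^{-T}.$$

Therefore some regular sample has success probability at most $e^{-T}\le e^{-cK}$. □

**Remark 1** *1) The diameter of our cube is $D=h\sqrt{dT}$, so $T=(\alpha\rho^2D/\epsilon)^2$. This is the bound $\Omega((LD/\epsilon)^2)$ stated in the Introduction.*

*2) The diagonal blocks of $\nabla^2f$ do not depend on the sample. Hence the bound covers methods that use the diagonal scaling tested in Section 6 of [10].*

*3) All derivatives of $f$ of order three and higher vanish. So no Lipschitz condition on the Hessian or on higher derivatives excludes these examples.*

## 5 Small negative curvature

Assume now that

$$-\sigma I\ \preceq\ \nabla^2f\ \preceq\ LI,\qquad0<\sigma\le L.\tag{5.1}$$

In this class, our construction has room for only about $\sigma\Delta/\epsilon^2$ links. We compensate by forcing the method to spend about $\sqrt{L/\sigma}$ rounds on each of them.

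### 5.1 Delay lines

Put

$$X_j=(x_j,x_{j+1})\in R^{2d},\qquad\widehat M_j=\begin{pmatrix}0&M_j^\top\\M_j&0\end{pmatrix}.$$

The term of link $j$ in (2.5) equals $-\frac12\langle\widehat M_jX_j,X_j\rangle$. We move it to the end of a convex chain of length $\ell\ge1$. Introduce free variables $y_{j,1},\dots,y_{j,\ell}\in R^{2d}$, and write $y_{j,0}=X_j/\sqrt\ell$. With $S=384/\rho^2$, define

$$F(x,y)=f_{\rm loc}(x)+\sum_{j=1}^{T-1}\left[\frac{S\ell^2}2\sum_{i=1}^\ell\|y_{j,i}-y_{j,i-1}\|^2-\frac\ell2\langle\widehat M_jy_{j,\ell},y_{j,\ell}\rangle\right]\tag{5.2}$$

on the set $Q_0=[0,1]^{dT}\times R^{2d\ell(T-1)}$. Put $\epsilon_0=\rho^2\sqrt d/8$.

**Lemma 5** *For a regular sample,*

$$-16I\preceq\nabla^2F\preceq(\Gamma+5S)\ell^2I,\qquad F(0)-\inf_{Q_0}F\le9dT.$$

*Moreover, if $(x,y)$ is $\epsilon_0$-stationary for $F$ on $Q_0$, then $x$ satisfies (2.6).*

**Proof:**
We drop the index $j$ when considering one link. By the Cauchy–Schwarz inequality,

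$$\ell\|y_\ell\|^2\ \le\ 2\|X\|^2+2\ell^2\sum_i\|y_i-y_{i-1}\|^2.$$

Since $\|\widehat M\|\le4$ and $S\ge8$, each bracket in (5.2) is at least $-4\|X\|^2$. So their sum is at least $-8\|x\|^2$. The brackets are quadratic forms and $f_{\rm loc}$ is convex, which gives the lower bound on the Hessian. The bound on the gap follows from $f_{\rm loc}\ge-d/4$ on the cube. Further, the quadratic form of the Hessian is at most

$$\Gamma\|x\|^2+4S\ell^2(\|x\|^2+\|y\|^2)+4\ell\|y\|^2,$$

which gives the upper bound.

Let $(x,y)$ be $\epsilon_0$-stationary. Then $\|\nabla_yF\|\le\epsilon_0$. For one link, put $w=\sqrt\ell\,y_\ell$ and $\pi_i=S\ell^{3/2}(y_i-y_{i-1})$. Summing the partial gradients, we get

$$\sum_{m=i}^\ell\nabla_{y_m}F=\sqrt\ell\,(\pi_i-\widehat Mw).$$

Hence $\|\pi_i-\widehat Mw\|\le\epsilon_0$ for all $i$. Since $S(w-X)$ is the average of the vectors $\pi_i$, and $\|X\|\le\sqrt{2d}$, we have

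$$S\|w-X\|\ \le\ 4\|w\|+\epsilon_0\ \le\ 4\|w-X\|+6\sqrt d.$$

Thus $\|w-X\|\le12\sqrt d/S$, and

$$\|\pi_1-\widehat MX\|\ \le\ \epsilon_0+48\sqrt d/S=2\epsilon_0.$$

The gradient of the bracket in $X$ is $-\pi_1$, while that of the corresponding term of $f_0$ is $-\widehat MX$. Each block belongs to at most two links, so $\|\nabla_jF(x,y)-\nabla_jf_0(x)\|\le4\epsilon_0$. Therefore the left-hand side of (2.6) is at least $-5\epsilon_0\sqrt d\ge-\rho^2d$. □

### 5.2 Lower bound

A method applied to $F$ could skip a delay line by writing its query directly into $y_{j,\ell}$. To prevent this, we rotate the free variables, which leaves $Q_0$ unchanged. Let $O_{j,i}$ be independent uniformly distributed orthogonal matrices of order $2d$, and put

$$\widetilde F(x,z)=F(x,y),\qquad y_{j,i}=O_{j,i}^\top z_{j,i},\quad1\le i\le\ell.$$

Lemma 5 holds for $\widetilde F$ as well.

**Lemma 6** *Let a method of width $q$ make $N=E\ell$ rounds on $\widetilde F$, where $qN<d$. Then there is a staged scheme with $E$ stages and budget $6qN^2\ell$ whose output has the same joint law with $(\chi,W)$ as the block $x_T$ returned by the method.*

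**Proof:**
The scheme runs the method and generates the rotations gradually. We describe this for one link. At each site $i=1,\dots,\ell$, it keeps a subspace $U_i\subseteq R^{2d}$, initially zero, on which $O_i$ is already defined. A round has two steps.

1. For each query, it determines $y_i=O_i^\top z_i$. If $z_i\notin O_iU_i$, it takes a new standard Gaussian vector $g$ and adds it to $U_i$. It maps the normalized component of $g$ orthogonal to the old $U_i$ to the normalized component of $z_i$ orthogonal to the old $O_iU_i$.

2. For each query, it computes $\nabla_{y_i}F$. If this vector is outside $U_i$, it is added to $U_i$. Its normalized new component is mapped to a uniformly distributed unit vector orthogonal to the old $O_iU_i$. The method receives $O_i\nabla_{y_i}F$.

Given its restriction to a subspace, a uniform orthogonal matrix is uniform between the orthogonal complements. Hence these steps reproduce the law of the true run. At all times $\dim U_i\le2qN<2d$. Besides $\xi_1$, the only data needed for the value and the whole gradient of $\widetilde F$ are the products $\widehat My_\ell$.

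Split the rounds into $E$ groups of length $\ell$. At the start of a group, draw in advance all $q\ell^2$ vectors $g$ that this link may need during the group. An unused vector $g$ has no influence on the simulated run, so the law of the run does not change.

Let $Z$ be the span of these vectors and of all current subspaces $U_i$. Then $\dim Z\le3qN\ell$. Put

$$Z_r=Z+\widehat MZ+\dots+\widehat M^rZ.$$

We claim that, after $r<\ell$ rounds of the group,

$$U_i\subseteq Z_r\qquad\text{for all }i>r.\tag{5.3}$$

This is clear for $r=0$. Suppose that it holds for some $r$. In round $r+1$, Step 1 adds only vectors of $Z$, so $y_i\in Z_r$ for $i>r$. For $i>r+1$, the gradient $\nabla_{y_i}F$ is a linear combination of $y_{i-1}$, $y_i$, and either $y_{i+1}$ or $\widehat My_\ell$. So it lies in $Z_{r+1}$, which proves (5.3).

In particular, $y_\ell\in Z_{\ell-1}$ in each of the $\ell$ rounds of the group. It is therefore enough to compute $\widehat M$ on $Z_{\ell-1}$ at the start of the group. This takes at most $2\ell\dim Z$ products with the link and uses no new answers from other links. Thus one stage serves one group, and the total budget is at most $E\cdot2\ell\cdot3qN\ell=6qN^2\ell$. □

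**Theorem 2** *There exist absolute constants $c,C>0$ with the following property. Let $0<\sigma\le L$ and $\Delta,\epsilon>0$ satisfy $\sigma\Delta/\epsilon^2\ge C$. Let $q\ge1$ be an integer, and put*

$$K=\sqrt{L\sigma}\,\Delta/\epsilon^2.$$

*Then there is a set $Q=[0,h]^{n_1}\times R^{n_2}$ with $n_1+n_2\le CqK^4$, depending only on these parameters, such that the following holds. For every method of width $q$ making at most $cK$ rounds, there is a quadratic function $f$ satisfying (5.1) and $f(0)-\inf_Qf\le\Delta$, on which the method returns an $\epsilon$-stationary point with probability at most $e^{-cK}$.*

**Proof:**
If $16L<(\Gamma+5S)\sigma$, then $L/\sigma$ is bounded by an absolute constant. In this case, apply Theorem 1 with $\sigma$ in place of $L$, and take $n_2=0$.

Otherwise, choose

$$\alpha=\frac\sigma{16},\qquad\ell=\left\lfloor\sqrt{\frac L{\alpha(\Gamma+5S)}}\right\rfloor\ge1,\qquad T=\left\lfloor\frac{\alpha\rho^4\Delta}{576\,\epsilon^2}\right\rfloor.$$

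For large $C$ we have $T\ge4$, and $N=(T-3)\ell$ lies between two positive constant multiples of $K$. Put

$$d=C_4qN^2\ell,\qquad h=\frac\epsilon{\alpha\epsilon_0},\qquad f=\alpha h^2\widetilde F(\cdot/h),\qquad Q=hQ_0,$$

where $C_4$ is a large integer. The dimension is at most $3d\ell T\le12\,C_4qN^4$.

For a regular sample, Lemma 5 gives (5.1) and bounds the gap by $9\alpha h^2dT\le\Delta$. By Lemmas 5 and 2, every $\epsilon$-stationary point then satisfies (2.7).

For large $C_4$, Lemmas 1, 4 and 6 apply with $E=T-3$. Conditionally on regularity, a method with at most $N$ rounds therefore succeeds with probability at most $6Te^{-c_2d}\le e^{-N}$. Fix a regular sample and rotations for which the success probability does not exceed this average. □

### 5.3 Matching upper bound

An estimate of the following form is due to Kong, Melo and Monteiro [8]. For completeness, we derive it from the restart scheme in Section 5.1 of [10]. For a convex constrained problem with Hessian between $\sigma I$ and $3LI$, that scheme halves the gap of any feasible point in $O(\sqrt{L/\sigma})$ calls of the oracle.

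**Lemma 7** *Under condition (5.1), for any closed convex $Q\ni0$ with $f(0)-\inf_Qf\le\Delta$, a deterministic method of width one finds an $\epsilon$-stationary point in*

$$O\left(\sqrt{L/\sigma}\,\left[1+\sigma\Delta/\epsilon^2+\ln(L/\sigma)\right]\right)$$

*rounds.*

**Proof:**
Start from $u_0=0$. Put $f_t=f+\sigma\|\cdot-u_t\|^2$ for the auxiliary objective at step $t$, and let $G_t=f_t(u_t)-\min_Qf_t$. The Hessian of $f_t$ lies between $\sigma I$ and $3LI$. Obtain $u_{t+1}$ from $u_t$ by one halving of the gap of $f_t$. Then $f(u_{t+1})\le f(u_t)-G_t/2$.

After $J=\lceil242\,\sigma\Delta/\epsilon^2\rceil$ such steps, select the step $t$ with the smallest decrease of $f$. For this step, $G_t\le2\Delta/J$.

Starting from $u_t$, apply $\lceil\log_2(L/\sigma)\rceil$ halvings and one projected gradient step to $f_t$. By (2.2), the resulting point $\bar u$ is $\sqrt{24\sigma G_t}$-stationary for $f_t$. Since $f_t(\bar u)\le f_t(u_t)$, strong convexity gives $\|\bar u-u_t\|\le2\sqrt{2G_t/\sigma}$. Hence $\bar u$ is stationary for $f$ with accuracy

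$$\sqrt{24\sigma G_t}+2\sigma\|\bar u-u_t\|\ \le\ 11\sqrt{\sigma G_t}\ \le\ \epsilon.\qquad\square$$

Thus, for $\sigma\Delta/\epsilon^2\ge\max\{C,\ln(L/\sigma)\}$, the dimension-independent complexity of quadratic problems with bound constraints is $\Theta(\sqrt{L\sigma}\,\Delta/\epsilon^2)$. The order is the same for deterministic sequential methods and for randomized methods of any fixed width.

**Remark 2** *Our constants are far from practical. Some growth of the dimension is necessary, because $n+1$ calls reveal a quadratic function completely, but we do not claim that the exponents 2 and 4 in the dimension bounds are the smallest possible. The theorems do not cover methods that receive the whole Hessian or can solve linear systems with it at unit cost.*
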